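# The Smallest Score Advantage that Sequential Forecast Method Selection Can Certify

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how small an advantage sequential scoring rule evaluation (SSRE) can certify. Let $A_n$ be the accumulated advantage of one forecast method over another, and $V_n$ the accumulated variance. We require that, under every data generating process, the probability of selecting the method at a date when $A_n\le0$ is at most $\pi$. Frazier and Poskitt (2025) obtain error control when the other method dominates at every date, and consistency when the advantage grows linearly. Confidence sequences meet our requirement and detect advantages of order $\sqrt{V_n\log\log V_n}$. We show that the critical order is $\sqrt{V_n/\log\log V_n}$, which is less than one standard deviation, and we find the exact constant. Against regular processes whose advantage is asymptotically at least $\kappa\sqrt{V_n/(2\log\log V_n)}$, the best guaranteed probability of selection is $\min\{1,\pi e^{\kappa}\}$. A randomised sequence of two-boundary evaluations achieves power one whenever $\kappa>\log(1/\pi)$. It needs neither stationarity nor an unknown learning rate.

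## 1. Introduction

### 1.1. Motivation

A forecaster who uses a method Q watches the scores of a rival method P and must decide whether, and when, to select it. Frazier and Poskitt (2025) base this decision on the exponential $C_n$ of the accumulated score difference, through a rank-weighted average of $C_1^\omega,\dots,C_n^\omega$. Their Theorem 1 shows that, for fixed $n$, this average exceeds $1/\pi$ with probability at most $\pi$. It assumes that Q is at least as good as P at every date, and that the learning rate $\omega$ lies below an unknown constant. Their Theorem 2, through their Lemma 4, gives power tending to one when the average score difference has a positive limit.

Relative performance can change sign, and it can fade as both methods are re-estimated. In the first case the error guarantee does not apply, and in the second the power guarantee does not apply. We therefore ask that, whatever the data generating process (DGP), P be selected while it is not ahead with probability at most $\pi$. We then seek the smallest advantage that ensures its selection.

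When the score differences have constant variance $s^2$, the answer is an average advantage per date of
$$
\frac{s\,\log(1/\pi)}{\sqrt{2n\log\log n}} .
$$
The iterated logarithm is in the denominator. An advantage of this size is asymptotically invisible to a Diebold and Mariano (1995) test at any predetermined sample size.

### 1.2. Background

Henzi and Ziegel (2022) construct e-values for the hypothesis that one probability forecast dominates another at every date, and Clerico (2026) gives a complete class theorem for hypotheses of this type. Waudby-Smith, Sandoval and Jordan (2025) and Orabona (2026) obtain sharp rejection times for betting tests under independent and identically distributed alternatives. Durand and Wintenberger (2025) study power under more general alternatives. Rejecting such a hypothesis shows that P was better at some date. It does not show that P is ahead when it is selected.

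The closest earlier work gives the latter guarantee through confidence sequences for running averages of conditional means. These were developed by Howard et al. (2021) and applied to forecasts by Choe and Ramdas (2024). Arnold et al. (2024) treat several methods, Mineiro (2022) treats heavy right tails, and Coelho (2026) bounds detection times when the average advantage is bounded away from zero. Such sequences guarantee selection once the advantage exceeds a multiple of their width, which is at best of order $\sqrt{V_n\log\log V_n}$. The law of the iterated logarithm prevents a narrower order of width. Our results show that it does not prevent the detection of smaller advantages.

Several of our ingredients are known. The supermartingale in Lemma 1 appears in Mineiro (2022). The scale $\sqrt{t/\log\log t}$ is implicit in the integral test for boundary crossing (Erdős, 1942; Robbins and Siegmund, 1970), because moving a critical boundary by this amount changes the crossing rate by a constant factor. Our error budget adapts the alpha-investing idea of Foster and Stine (2008). What is new, to our knowledge, is the scheme that turns a constant factor into power one, the matching impossibility result, and the resulting exact power envelope.

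### 1.3. Organization of the Paper

Throughout, observations $Y_n$ are adapted to a filtration $\mathscr B_n$, forecasts are made one step ahead, $\mathsf P$ denotes the DGP, and $\pi\in(0,1)$ is the error level.

Section 2 sets out the hypotheses and regularity conditions. Section 3 presents the scheme and establishes its error control and termination. Section 4 derives the power envelope and compares selection with testing. Section 5 concludes, and the longer proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Scoring Rules and Selection Errors

Let $D_n$ be the score of method Q minus the score of method P for the outcome $Y_n$, smaller scores being better, and let $R_n=e^{D_n}$. We work with any adapted sequence $X_n\ge-1$ having finite conditional means, and write
$$
\mu_n=\mathbb E[X_n\mid\mathscr B_{n-1}],\qquad A_n=\sum_{m\le n}\mu_m,\qquad C_n=\prod_{m\le n}(1+X_m).
$$
We call $A_n$ the *advantage* of P. Two choices of $X_n$ are of interest.

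1. If $X_n=R_n-1$, then $C_n$ is the statistic of Frazier and Poskitt, and their hypothesis $\mathcal H_Q$ states that $\mu_n\le0$ for all $n$. The scores may be unbounded.
2. If $D_n\ge-d$ for a known $d>0$ and $X_n=D_n/d$, then $dA_n/n$ is the average conditional score difference studied by Choe and Ramdas.

A *scheme* is a stopping time $N$ at which P is selected. It may use randomisation independent of the data. It has *level* $\pi$ if
$$
\Pr(N<\infty,\ A_N\le0)\le\pi\qquad\text{for every DGP}.\tag{1}
$$
Its *power* is $\Pr(N<\infty)$. To allow the selection of either method, one runs a second scheme with Q and P interchanged.

### 2.2. Regular Processes

Error control will need no further assumptions. For power, put
$$
Z_n=X_n-\mu_n,\quad s_n^2=\mathbb E[Z_n^2\mid\mathscr B_{n-1}],\quad V_n=\sum_{m\le n}s_m^2,\quad [X]_n=\sum_{m\le n}X_m^2 .
$$
Call a DGP *regular* if there are constants $q\in(1,2]$ and $c<\infty$ such that, almost surely, $V_n\to\infty$,
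$$
\mathbb E[|Z_n|^{2q}\mid\mathscr B_{n-1}]\le c\,s_n^2<\infty\ \text{ for all }n,\qquad \sum_{m\le n}\mu_m^2=o\!\left(\frac{V_n}{\log\log V_n}\right).\tag{2}
$$
The first condition holds whenever $X_n$ is uniformly bounded. The second says that the advantage at a typical date is small relative to the noise. It holds, for example, if $V_n$ is of order $n$ and $\mu_n=o\{(\log\log n)^{-1/2}\}$. No stationarity or mixing is assumed.

Write
$$
\psi(v)=\sqrt{\frac{v}{2\log\log v}} .
$$
For $\kappa>0$, let $\mathcal P_\kappa$ be the class of regular DGPs with $\liminf_n A_n/\psi(V_n)\ge\kappa$ almost surely.

## 3. Staged Scoring Rule Evaluation and Termination

### 3.1. The Staged Scheme

Choose $\rho\in(0,\pi)$, $\gamma\in(0,1]$ and an integer $k_0\ge26$ such that $B_{k_0}:=\pi-\rho-2/k_0>0$. Set $\sigma_{k_0}=0$. Stage $k=k_0+1,k_0+2,\dots$ starts after date $\sigma_{k-1}$, uses the learning rate $\omega_k=(k!)^{-2}$, and monitors
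$$
F_{k,n}=\prod_{\sigma_{k-1}<m\le n}(1+\omega_kX_m).
$$
It ends at the first date $n=\sigma_k>\sigma_{k-1}$ at which
$$
F_{k,n}\ge k,\qquad F_{k,n}\le1/k,\qquad\text{or}\qquad\omega_k^2\big([X]_n-[X]_{\sigma_{k-1}}\big)\ge k .
$$
Each stage is thus a truncated two-boundary evaluation. If $\sigma_k<\infty$ and $F_{k,\sigma_k}\ge k$, the stage raises an *alarm* and we set $I_k=1$. Otherwise $I_k=0$. Every stage is charged to a budget, and every alarm replenishes it:
$$
B_k=B_{k-1}\Big(1-\frac{\gamma}{k-1}\Big)(1+\gamma\rho I_k).\tag{3}
$$
Let $U_k$ be independent uniform variables on $[0,1]$, independent of the data. Let $k^*$ be the first stage with $I_k=1$ and $U_k\le\gamma B_{k-1}$. With $\sigma_\infty=\infty$, the *staged scheme* is
$$
N=\min\big\{\sigma_{k^*},\ \inf\{n:C_n\ge k_0\}\big\}.
$$

### 3.2. Error Control

**Lemma 1.** *Let $\sigma$ be a stopping time, $\omega\in[0,1]$ and $y>0$. Under every DGP, on $\{\sigma<\infty\}$,*
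$$
\Pr\Big\{\sup_{n\ge\sigma}\,e^{-\omega(A_n-A_\sigma)}\prod_{\sigma<m\le n}(1+\omega X_m)\ge y\ \Big|\ \mathscr B_\sigma\Big\}\le1/y .
$$

*Proof.* Since $(1+\omega\mu_m)e^{-\omega\mu_m}\le1$, the process is a nonnegative supermartingale starting at one. Apply Ville's (1939) inequality. ∎

**Theorem 1.** *The staged scheme has level $\pi$. In particular, under $\mathcal H_Q$ the probability that it ever selects P is at most $\pi$.*

*Proof.* By Lemma 1 with $\omega=1$, the probability that $C_n\ge k_0$ and $A_n\le0$ for some $n$ is at most $1/k_0$.

We next bound the deficit that a stage can inherit. Every completed stage has $F_{j,\sigma_j}\ge(1-\omega_j)/j\ge j^{-2}$. Apply Lemma 1 to stage $j$ with $y=j^2$. Outside an event of probability at most $\sum_{j>k_0}j^{-2}\le1/k_0$, all completed stages satisfy
$$
A_{\sigma_j}-A_{\sigma_{j-1}}\ge-4(\log j)/\omega_j .
$$
Now $\sum_{j<k}\omega_j^{-1}\le2\omega_{k-1}^{-1}$, and $8\log k\le k$ for $k\ge27$. Outside the same event, every stage that starts therefore satisfies
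$$
\omega_kA_{\sigma_{k-1}}\ge-8k^{-2}\log k\ge-1/k.\tag{4}
$$

Call an alarm *false* if $A_{\sigma_k}\le0$. When (4) holds, a false alarm takes the supermartingale of Lemma 1 to at least $ke^{-1/k}\ge k-1$. Its probability given $\mathscr B_{\sigma_{k-1}}$ is then at most $1/(k-1)$. Hence the probability that $k^*$ is finite, satisfies (4) and has a false alarm is at most
$$
\mathbb E\sum_{k\le k^*}\frac{\gamma B_{k-1}}{k-1}\ \le\ B_{k_0}+\rho\,\mathbb E\sum_{k<k^*}\gamma B_{k-1}I_k .
$$
This inequality follows by summing $B_k\le B_{k-1}-\gamma B_{k-1}/(k-1)+\rho\gamma B_{k-1}I_k$ and using $\gamma B_{k-1}/(k-1)\le B_{k-1}$ for the last term.

If $k<k^*$ and $I_k=1$, then $\gamma B_{k-1}<U_k\le1$. The final expectation is therefore at most
$$
\mathbb E\sum_{k\le k^*}\min\{1,\gamma B_{k-1}\}I_k=\Pr(k^*<\infty)\le1 .
$$
The total error probability is at most $2/k_0+B_{k_0}+\rho=\pi$. ∎

### 3.3. Termination

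False alarms occur at a rate of at most about $1/k$. The next lemma, proved in the Appendix, shows that an advantage of $\kappa\psi(V_n)$ produces alarms at a rate of at least about $e^\kappa/k$.

**Lemma 2.** *Let the DGP be regular, let $\epsilon\in(0,1]$, and let $\kappa_k$ be constants with $0\le\kappa_k=o(\log k)$. Suppose that, almost surely, $A_n\ge0$ for all large $n$, and for all large $k$ we have $\omega_kA_n\ge\kappa_k+\epsilon$ whenever*
$$
(2-\epsilon)\log k\le\omega_k^2V_n\le4\log k.\tag{5}
$$
*Then, on an extension of the probability space, there are independent events $G_k$ with $\Pr(G_k)\sim e^{\kappa_k}/k$ such that, almost surely, $I_k\ge\mathbf 1\{G_k\}$ for all large $k$.*

In the range (5) we have $\log\log V_n\sim\log k$, and so
$$
\omega_k\psi(V_n)\ge\sqrt{1-\epsilon/2}-o(1).\tag{6}
$$

**Theorem 2.** *The staged scheme selects P with probability one in each of the following cases:*

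*(i) $\log C_n\to\infty$ in probability;*

*(ii) $\mathsf P\in\mathcal P_\kappa$ with $\kappa>\kappa_*:=\log\{\gamma/\log(1+\gamma\rho)\}$.*

*Consequently, for every $\kappa>\log(1/\pi)$ there is a single scheme of level $\pi$ with power one throughout $\mathcal P_\kappa$.*

*Proof.* Case (i) holds because $\Pr(N\le n)\ge\Pr(C_n\ge k_0)$.

For (ii), choose $\kappa'\in(\kappa_*,\kappa)$ and $\epsilon$ with $\kappa\sqrt{1-\epsilon/2}>\kappa'+\epsilon$. By (6), Lemma 2 applies with $\kappa_k=\kappa'$. The strong law for independent indicators gives $\sum_{j\le k}I_j\ge\{e^{\kappa'}-o(1)\}\log k$ almost surely. Then (3) yields
$$
\log B_k\ge\big\{e^{\kappa'}\log(1+\gamma\rho)-\gamma-o(1)\big\}\log k\to\infty .
$$
There are infinitely many alarms and eventually $\gamma B_{k-1}\ge1$, so $k^*<\infty$.

The last assertion follows because $\kappa_*\to\log(1/\pi)$ as $\gamma\downarrow0$ and $\rho\uparrow\pi$. ∎

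Case (i) includes every DGP whose average score difference converges in probability to a positive constant, when $X_n=R_n-1$. The rule $C_n\ge k_0$ enters Theorem 1 only through its level $1/k_0$. It can be replaced by any other scheme of that level, such as one based on a confidence sequence, and the staged scheme then inherits that scheme's consistency.

Randomisation can be removed at the price of an arbitrarily slowly growing factor. The error control is then simultaneous over all declarations that P is ahead.

**Corollary 1.** *Let $g\ge0$ be nondecreasing and unbounded. There is a deterministic set $\mathcal S$ of stages with the following properties. Under every DGP, the probability of any false alarm in $\mathcal S$ is at most $\pi$. Under every regular DGP for which, almost surely, $A_n\ge g(V_n)\psi(V_n)$ for all large $n$, there are almost surely infinitely many alarms in $\mathcal S$.*

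*Proof.* Take $\epsilon=1$ and $\kappa_k=\min\{g(k)/2,\sqrt{\log k}\}$. By (6), Lemma 2 applies. For $j\ge1$, choose disjoint finite blocks of stages such that, on the $j$th block, $e^{\kappa_k}\ge2^j$ and $\sum1/(k-1)\in[\pi2^{-j-2},\pi2^{-j-1}]$. Let $\mathcal S$ be their union.

The proof of Theorem 1 bounds the error probability by $1/k_0+\pi/2\le\pi$. Since $\sum_{k\in\mathcal S}e^{\kappa_k}/k=\infty$, the second Borel–Cantelli lemma gives infinitely many alarms. ∎

## 4. The Power Envelope

### 4.1. Hiding the Advantage

The converse uses a small submodel. Let $\mathscr B_n$ be generated by signs $\xi_1,\dots,\xi_n\in\{-1,1\}$. For a large integer $n_0$, set
$$
X_n=\tfrac14(\xi_n+m_n),\qquad m_n=\kappa\{\psi(n)-\psi(n-1)\}\ \text{ for }n>n_0,\qquad m_n=0\ \text{ otherwise}.\tag{7}
$$
This is the Brier score difference when $Y_n=(1+\xi_n)/2$ and the forecasts of Q and P are $3/8-m_n/2$ and $5/8-m_n/2$. Let $\mathsf P$ make the signs independent and fair. Then $V_n=n/16$ and $A_n/\psi(V_n)\to\kappa$, so $\mathsf P\in\mathcal P_\kappa$.

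We shall express $\mathsf P$ as a mixture of laws in such a way that, at every date, a posterior fraction of nearly $e^{-\kappa}$ of them have no advantage. The following description motivates the construction. Where the rescaled path of the signs has slope $v$, lowering the accumulated conditional mean by $z$ multiplies the likelihood by about $e^{-vz}$. The posterior law $\nu$ of the total amount lowered can then be rearranged in any way that preserves its certainty equivalent
$$
\mathrm{ce}_v(\nu)=v^{-1}\log\int e^{vz}\,\nu(dz).
$$
The slopes are not known in advance, but the integral of their squares is limited by Strassen's theorem. The next lemma solves the resulting deterministic problem. We write $\langle z\rangle$ for the point mass at $z$.

**Lemma 3.** *Let $p,\beta\in(0,1)$ and $K=\log(1/p)$. There is a constant $c_0=c_0(p,\beta)$ with the following property. Given $0=t_0\le t_1\le\dots\le t_M\le1$, $\delta\in(0,1]$ and $\bar v\ge1$, there are $\bar H<\infty$ and a measurable rule that reads nonzero numbers $v_1,\dots,v_M\in[-\bar v,\bar v]$ in turn. After reading $v_i$, it either quits or returns a finitely supported law $\nu_i$ on $[-c_0,\bar H]$ such that, with $\nu_0=\langle0\rangle$,*
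$$
\mathrm{ce}_{v_i}(\nu_i)=\mathrm{ce}_{v_i}(\nu_{i-1}),\qquad\nu_i\big[\beta K\sqrt{t_i}-\delta,\infty\big)\ge p.\tag{8}
$$
*It quits at step $i$ only if the numbers $u_j=v_j^++\delta(M+1-j)/M$ satisfy*
$$
u_1\ge\dots\ge u_i\qquad\text{and}\qquad\sum_{j\le i}u_j^2(t_j-t_{j-1})>1/\beta.\tag{9}
$$

**Proposition 1.** *Let $\kappa>0$, $0<p<e^{-\kappa}$ and $0<\eta<1/5$. If $n_0$ is large enough, there are laws $\mathsf P_\Xi$ of the signs, indexed by a random element $\Xi$, and an event $\Omega_0$ with $\mathsf P(\Omega_0)\ge1-\eta$ on which*
$$
\mathbb E_\Xi\big[\Lambda_n^\Xi\,\mathbf 1\{A_n^\Xi\le0\}\big]\ge(1-5\eta)p\qquad\text{for all }n.\tag{10}
$$
*Here $\Lambda_n^\Xi$ is the density of $\mathsf P_\Xi$ with respect to $\mathsf P$ on $\mathscr B_n$, and $A_n^\Xi$ is the advantage in (7) under $\mathsf P_\Xi$.*

Both results are proved in the Appendix. They lead to our main theorem.

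**Theorem 3.** *For every $\pi\in(0,1)$ and $\kappa>0$,*
$$
\sup_{N\ \text{of level}\ \pi}\ \ \inf_{\mathsf P\in\mathcal P_\kappa}\ \mathsf P(N<\infty)=\min\{1,\pi e^\kappa\}.
$$
*The upper bound holds even for schemes that satisfy (1) only in the binary models (7).*

*Proof.* If $\pi e^\kappa>1$, Theorem 2 gives power one. Otherwise take $\pi'\in(e^{-\kappa},1)$. With probability $\pi/\pi'$, run the level $\pi'$ scheme of Theorem 2, and with the remaining probability never stop. This has level $\pi$ and power $\pi/\pi'$ throughout $\mathcal P_\kappa$. Let $\pi'\downarrow e^{-\kappa}$.

For the upper bound, apply (1) to each $\mathsf P_\Xi$ and average. By Fubini's theorem and (10),
$$
\pi\ge\sum_n\mathbb E_{\mathsf P}\Big[\mathbf 1\{N=n\}\,\mathbb E_\Xi\big(\Lambda_n^\Xi\mathbf 1\{A_n^\Xi\le0\}\big)\Big]\ge(1-5\eta)\,p\,\{\mathsf P(N<\infty)-\eta\}.
$$
The infimum of the power over $\mathcal P_\kappa$ is thus at most $\eta+\pi/\{(1-5\eta)p\}$. Let $\eta\downarrow0$ and $p\uparrow e^{-\kappa}$. ∎

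### 4.2. Relationship to Testing

Requirement (1) is stronger than error control under $\mathcal H_Q$ alone. For comparison, we also locate the boundary under the weaker requirement. This is more elementary. It uses decreasing bets, as in Waudby-Smith and Ramdas (2024), and a square-summability argument of the type due to Kakutani (1948).

**Proposition 2.** *Let $b$ be continuously differentiable on $[0,\infty)$, with $b(0)=0$, $0<b'\le1$, $b'$ nonincreasing and $tb'(t)$ nondecreasing. Consider the regular DGPs for which, almost surely, $A_n\ge b(V_n)$ for all large $n$.*

*(i) If $\int_0^\infty b'(t)^2dt=\infty$, there is a stopping rule with power one on this class that stops with probability at most $\pi$ whenever $A_n\le0$ almost surely for all $n$.*

*(ii) If the integral is finite, every rule that stops with probability at most $\pi$ under $\mathcal H_Q$ has infimum power at most $\pi$ on this class.*

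An advantage of order $\sqrt{V_n/\log V_n}$ therefore suffices to show that P has been ahead at some date. Showing that it is ahead at the date of selection takes order $\sqrt{V_n/\log\log V_n}$.

## 5. Conclusion

We have extended SSRE error control to every DGP, with the error assessed at the date of selection. For regular processes, we have reduced the advantage needed for consistency to any multiple larger than one of $\log(1/\pi)\psi(V_n)$. Theorem 3 shows that both the order and the constant are exact at every level, and it gives the best guaranteed power below the threshold.

These results concern eventual selection. The stages lengthen very quickly, and we make no claim of useful power in samples of ordinary size. We have also left open whether a scheme without randomisation can attain the envelope at finite $\kappa$.

## Appendix: Proofs

**Proof of Lemma 2.** We use two results from Hall and Heyde (1980).

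The first is Chow's strong law (their Theorem 2.18). Let $d_n$ be martingale differences, let $a_n\uparrow\infty$ be positive and predictable, and let $1\le q\le2$. Then $\sum_{m\le n}d_m=o(a_n)$ almost surely on the event that $\sum a_n^{-q}\,\mathbb E[|d_n|^q\mid\text{past}]<\infty$. By localisation it also applies to martingale transforms.

The second is the Skorokhod embedding (their Theorem A.1), applied with the conditional laws of $Z_n$ given $\mathscr B_{n-1}$. On an extension of the space, $\sum_{m\le n}Z_m=W(\tau_1+\dots+\tau_n)$ for a Brownian motion $W$. Given the enlarged past, $\tau_n\ge0$ has mean $s_n^2$, and its $q$th moment is at most a constant times $\mathbb E[|Z_n|^{2q}\mid\mathscr B_{n-1}]$.

All asymptotic statements below hold almost surely.

*Step 1: approximation.* By (2) and Jensen's inequality, $s_n^2$ is bounded. Fix $\chi\in(1/q,1)$. Chow's law with $a_n=(1+V_n)^\chi$ shows that $\sum_{m\le n}\tau_m$ and $\sum_{m\le n}Z_m^2$ both equal $V_n+o(V_n^\chi)$. With exponent two and $a_n=(1+V_n+\sum_{m\le n}\mu_m^2)^{2/3}$, it gives $\sum_{m\le n}\mu_mZ_m=o(V_n^{2/3})$.

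Brownian increments over intervals of length at most $T^\chi$ in $[0,2T]$ are $O(T^{\chi/2}\log T)$, by Gaussian tail bounds and the Borel–Cantelli lemma. Therefore
$$
[X]_n=V_n+o\!\Big(\frac{V_n}{\log\log V_n}\Big),\qquad\sup_{V_n\le t\le V_{n+1}}\Big|\sum_{m\le n}Z_m-W(t)\Big|=O\big(V_n^{\chi/2}\log V_n\big).\tag{11}
$$
In particular every stage ends, and $[X]_n/[X]_{n-1}\to1$.

*Step 2: earlier stages are negligible.* Put $e_k=\omega_k^2[X]_{\sigma_k}$. For large $k$ we have $[X]_{\sigma_k}\le2[X]_{\sigma_k-1}$, so the truncation rule gives $e_k\le2k+2e_{k-1}/k^4$. Hence $e_k=O(k)$ and $\omega_k^2V_{\sigma_{k-1}}\to0$.

For $x\ge-1$ and $0\le\omega\le1/2$,
$$
\log(1+\omega x)\ge\omega x-(\tfrac12+\omega)\,\omega^2x^2.\tag{12}
$$
Thus the sum of $\omega_jX_m$ over stage $j$, excluding its last date, is at most $\log j+j$. The last date contributes at most $\sqrt{e_j}$. It follows that $\omega_k\sum_{m\le\sigma_{k-1}}X_m\le O(1/k)$.

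Combine this with (11) and (12). Uniformly over $n>\sigma_{k-1}$ with $\omega_k^2V_n\le4\log k$, and over $t\in[V_n,V_{n+1}]$,
$$
\log F_{k,n}\ge\omega_kW(t)-\tfrac12\omega_k^2t+\omega_kA_n-o(1).\tag{13}
$$
Here $F_{k,n}$ is defined by its product even if $n>\sigma_k$. The error from the first part of (11) is $o(1)$ because $\log\log(4\omega_k^{-2}\log k)\sim\log k$.

*Step 3: the events.* For $0\le t\le3\log k$, let
$$
W_k(t)=\omega_k\Big\{W\big((t+1/k)\omega_k^{-2}\big)-W\big(\omega_k^{-2}/k\big)\Big\}-t/2 .
$$
These are Brownian motions with drift $-1/2$. They use disjoint intervals of $W$ and so are independent. The omitted initial pieces satisfy $\sup_{t\le1/k}|\omega_kW(t\omega_k^{-2})|\to0$, again by the Borel–Cantelli lemma.

For large $k$, let $G_k$ be the event that $W_k$ first leaves $(-\frac12\log k,\ \log k-\kappa_k)$ at its upper end, at a time $\theta_k\in[(2-\epsilon/2)\log k,\ 3\log k]$. Under drift $+1/2$, this event has probability tending to one. On it, the density of drift $-1/2$ with respect to drift $+1/2$ at time $\theta_k$ is $e^{-W_k(\theta_k)}=e^{\kappa_k}/k$. Hence $\Pr(G_k)\sim e^{\kappa_k}/k$.

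Suppose that $G_k$ occurs and $k$ is large. Let $n^*$ be the last date with $\omega_k^2V_n\le\theta_k+1/k$. Then $n^*>\sigma_{k-1}$, and $n^*$ satisfies (5). By (13) and $A_n\ge0$, the statistic stays above $1/k$ up to $n^*$. By (11), the truncation rule does not apply up to $n^*$. Finally, (13) gives $\log F_{k,n^*}\ge\log k+\epsilon-o(1)$. The stage therefore ends with an alarm. ∎

**Proof of Lemma 3.** Put $b_j=\beta K\sqrt{t_j}$ and $E_j=\beta^2\sum_{i\le j}u_i^2(t_i-t_{i-1})$. The rule quits if (9) occurs. In Steps 1 and 2 we suppose that $u_1\ge\dots\ge u_j$ and $E_j\le\beta$.

*Step 1: two-point laws.* We construct
$$
\nu_j^0=p\langle b_j\rangle+(1-p)\langle-d_j\rangle,\qquad d_0=0,
$$
with $\mathrm{ce}_{u_j}(\nu_j^0)=\mathrm{ce}_{u_j}(\nu_{j-1}^0)$. Define
$$
\phi(z)=K^{-1}\log\Big(1+\frac{1-p}{p}e^{-z}\Big),\qquad z\ge0 .
$$
This function is convex and decreases from one to zero. It is also log-concave, since $\phi\phi''\le(\phi')^2$ reduces to $\log(1+x)\le x$. Hence $1/\phi$ is convex. Direct calculation gives
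$$
u\,\mathrm{ce}_u\big(p\langle b\rangle+(1-p)\langle-d\rangle\big)=K(r+s-1),\qquad r=ub/K,\quad s=\phi\{u(b+d)\}.
$$
Let $r_j,s_j$ be these quantities at $(u_j,b_j,d_j)$, with $u_0=u_1$. We show by induction that $d_j$ exists and that
$$
r_j+s_j\le1,\qquad s_j^2+2r_js_j\ge1-E_j.\tag{14}
$$
This holds at $j=0$, where $(r_0,s_0)=(0,1)$.

Write $(r,s)=(r_{j-1},s_{j-1})$, $\lambda=u_j/u_{j-1}\in(0,1]$ and $D=s+\lambda(1-s)\le1$. At the slope $u_j$, the law $\nu_{j-1}^0$ has coordinates $r'=\lambda r$ and $s'$. Convexity of $1/\phi$ and of $\phi$ gives
$$
s/D\le s'\le1-\lambda+\lambda s .
$$
Thus $r'+s'\le1$. Moreover, because $r\le1-s$,
$$
(s')^2+2r's'-(s^2+2rs)\ge\frac{s^2(1-\lambda)}{D}\Big\{(1-s)\frac{1+D}{D}-2r\Big\}\ge0 .
$$
Since $r_j^2-(r')^2=E_j-E_{j-1}$, we obtain $(r'+s')^2-r_j^2\ge1-E_j>0$. Therefore $s_j:=r'+s'-r_j$ lies in $(0,s']$. It determines $d_j$ through $\phi\{u_j(b_j+d_j)\}=s_j$, preserves the certainty equivalent, and satisfies (14).

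*Step 2: bounds.* By (14), $2s_j\ge1-\beta$, so $u_j(b_j+d_j)\le z_*:=\phi^{-1}\{(1-\beta)/2\}$. Equality of the certainty equivalents says that
$$
p\int_{b_{j-1}}^{b_j}e^{vz}\,dz-(1-p)\int_{-d_j}^{-d_{j-1}}e^{vz}\,dz\tag{15}
$$
vanishes at $v=u_j$. Hence
$$
0\le d_j-d_{j-1}\le\frac{p}{1-p}\,e^{z_*}(b_j-b_{j-1}),\qquad d_j\le\bar d:=\frac{pKe^{z_*}}{1-p}.
$$
Let $f_v(z)=\int_0^ze^{vx}dx$. This is increasing in $z$, and $\mathrm{ce}_v(\nu)=f_v^{-1}(\int f_v\,d\nu)$. Expression (15) equals $\int f_v\,d(\nu_j^0-\nu_{j-1}^0)$ and is nondecreasing in $v$. As $v_j\le u_j$, it follows that $\mathrm{ce}_{v_j}(\nu_j^0)\le\mathrm{ce}_{v_j}(\nu_{j-1}^0)$.

*Step 3: increases in the slope.* For a large $H\ge K$, set $\nu_0^1=\langle0\rangle$ and
$$
\nu_j^1=(1-\vartheta_j)\nu_j^0+\vartheta_j\langle H\rangle,\qquad\vartheta_j=\exp\big[-\{v_j^++\delta/(2M)\}H\big].
$$
Adding this atom does not lower any certainty equivalent. It raises $\int f_{v_j}d\nu_j^0$ by at most $(H+\bar d)e^{\bar v\bar d-\delta H/(2M)}$. On $[-\bar d,K+1]$, the derivative of $f_v$ is bounded away from zero uniformly in $|v|\le\bar v$. For $H$ large enough, whatever the $v_j$, we therefore have
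$$
\mathrm{ce}_{v_j}(\nu_j^1)\le\mathrm{ce}_{v_j}(\nu_{j-1}^1)+\delta/M.\tag{16}
$$

Suppose now that $u_j>u_{j-1}$ for the first time. Then $v_j>v_{j-1}^++\delta/M$. The added atom alone gives
$$
\mathrm{ce}_{v_j}(\nu_{j-1}^1)\ge\frac{\delta H}{2M\bar v}\ge K
$$
for large $H$. In this case put $\nu_i^1=\langle K\rangle$ for all $i\ge j$. Then (16) continues to hold.

Finally, let $\nu_i$ be $\nu_i^1$ translated by $\sum_{j\le i}\{\mathrm{ce}_{v_j}(\nu_{j-1}^1)-\mathrm{ce}_{v_j}(\nu_j^1)\}$. This translation lies in $[-\delta,\,M(H+\bar d)]$. Certainty equivalents commute with translation, so (8) holds with $c_0=\bar d+1$. ∎

The proof of Proposition 1 also needs the fact that a function with square-integrable derivative is nearly linear on an interval of random scale and position.

**Lemma 4.** *Let $f$ be absolutely continuous on an interval of length $l$, with $\int(f')^2=E$, and let $J\ge2$ be an integer. Choose $j$ uniformly from $\{1,\dots,J\}$, and then choose $\mathcal J$ uniformly from the $J^j$ equal subintervals. Let $\zeta$ be the slope of the chord of $f$ over $\mathcal J$, and let $\varepsilon|\mathcal J|$ be the largest distance between $f$ and that chord on $\mathcal J$. Then $\mathbb E\zeta^2\le E/l$ and $\mathbb E\varepsilon^2\le4E/(lJ)$.*

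*Proof.* The first bound is Jensen's inequality. Let $f_j$ interpolate $f$ linearly on the partition into $J^j$ parts. The functions $f_{j+1}'-f_j'$ are orthogonal, and their squared norms sum to at most $E$. By the Cauchy–Schwarz inequality,
$$
\sup_{\mathcal J}|f_{j+1}-f_j|^2\le|\mathcal J|\int_{\mathcal J}(f_{j+1}'-f_j')^2,\qquad\sup_{\mathcal J}|f-f_{j+1}|^2\le\frac{|\mathcal J|}{J}\int_{\mathcal J}(f')^2 .
$$
After division by $|\mathcal J|^2$, each right side has expectation at most $E/(lJ)$. ∎

**Proof of Proposition 1.** Let $K=\log(1/p)>\kappa$, choose $\beta<1$ with $\beta K>\kappa$, and take $c_0$ from Lemma 3. Put
$$
c_1=4(c_0+1)+2K+3,\qquad c_2=\{c_1/(\beta K-\kappa)\}^2 .
$$
Fix an integer $\Gamma\ge16$ with $\log c_2/\log\Gamma\le\eta$.

Further constants are fixed in the order $M,\delta,\epsilon,J,T_*$. Each requirement below is met by taking $M,J,T_*$ large and $\delta,\epsilon$ small, given the earlier choices. We take $M$ divisible by $\Gamma-1$, $\epsilon\le\delta\le\Gamma^{-1/2}$, and $n_0\ge\Gamma T_*$. Set
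$$
l=(1-1/\Gamma)/M,\qquad i_0=1/(\Gamma l),\qquad t_i=(il-1/\Gamma)^+,\qquad\bar v=1+(l\eta)^{-1/2},
$$
and use the rule of Lemma 3 with these values. Note that $i_0$ is a positive integer, so $l\le1/\Gamma$. Constants implied by $O(\epsilon)$ depend only on choices made before $\epsilon$.

*Step 1: construction.* The element $\Xi$ consists of independent components: a uniform phase $\varphi\in[0,1]$ and, for each window defined below, $M$ random intervals and $M$ uniform variables.

Let $T_k=T_*\Gamma^{k+\varphi}$. Window $k\ge1$ comprises the dates $T_{k-1}<n\le T_k$. We define $\Lambda_n^\Xi=\prod_k\Lambda_{k,n}$, where $\Lambda_{k,n}$ starts at one and changes only during window $k$.

Fix a window, write $T=T_k$, and let
$$
x_T(t)=\frac{\psi(T)}{T}\sum_{n\le tT}\xi_n,\qquad0\le t\le1 .
$$
Divide $(1/\Gamma,1]$ into $M$ cells of length $l$. In cell $i$, choose an interval $\mathcal J_i=(\alpha_i-w_i,\alpha_i+w_i]$ as in Lemma 4. Measure the slope on its first half,
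$$
v_i=\{x_T(\alpha_i)-x_T(\alpha_i-w_i)\}/w_i,
$$
replacing a value of zero by $\epsilon/10$.

If $|v_i|>\bar v$, or if the rule of Lemma 3 quits, *freeze* the window: $\Lambda_{k,n}$ changes no further. Otherwise use the $i$th uniform variable to draw $H_i$ from the law proportional to $e^{v_iz}\nu_i(dz)$. With $H_0=0$ and $L_0=1$, put
$$
L_i=L_{i-1}e^{-v_i(H_i-H_{i-1})},\qquad g_i=(L_i-L_{i-1})/v_i .
$$
At dates $n$ with $y_n:=(n/T-\alpha_i)/w_i\in(0,1]$, set
$$
\Lambda_{k,n}=\Lambda_{k,n-1}+\frac{g_i\,\psi(T)}{Tw_i}\,\xi_n.\tag{17}
$$
Freeze the window immediately after any such date at which
$$
\big|\{x_T(n/T)-x_T(\alpha_i)\}/w_i-v_iy_n\big|>\epsilon.\tag{18}
$$
At all other dates $\Lambda_{k,n}$ is unchanged.

*Step 2: the conditional means.* The quantities $L_i$, $1/L_i$ and $|g_i|$ are bounded by constants fixed before $\epsilon$. For $g_i$ this follows from the mean value theorem. For large $T_*$, one date changes the expression in (18) by less than $\epsilon$. Consequently, on every path and up to and including the date of freezing, (17) gives
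$$
\Lambda_{k,n}=L_{i-1}+(L_i-L_{i-1})y_n+O(\epsilon).\tag{19}
$$
For small $\epsilon$ this is bounded away from zero. The increments in (17) are predictable multiples of $\xi_n$. For each value of $\Xi$, therefore, $\Lambda_n^\Xi$ is a positive $\mathsf P$-martingale starting at one, and it defines a law $\mathsf P_\Xi$.

Under $\mathsf P_\Xi$, the conditional mean of $\xi_n$ is $g_i\psi(T)/(Tw_i\Lambda_{k,n-1})$ at the dates in (17), and zero at other dates. By (19), for large $T_*$, its sum over the dates of $\mathcal J_i$ with $0<y_n\le y$, before freezing, is
$$
\psi(T)\Big\{\int_0^y\frac{g_i\,dz}{L_{i-1}+g_iv_iz}+O(\epsilon)\Big\}.
$$
The integral is monotone in $y$. At $y=1$ it equals $v_i^{-1}\log(L_i/L_{i-1})=H_{i-1}-H_i$. This has two consequences.

- At a date outside the intervals, with $i$ intervals completed and no freezing, the conditional means in the window sum to $\psi(T)\{-H_i+O(\epsilon)\}$. Also $\Lambda_{k,n}\ge(1-\eta)L_i$ for small $\epsilon$.
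- On every path, frozen or not, that sum is at most $(c_0+1)\psi(T)$, because every $H_i\ge-c_0$.

For large $T_*$ we have $\psi(T_{j-1})\le2\Gamma^{-1/2}\psi(T_j)$. All earlier windows together thus contribute at most $4(c_0+1)\Gamma^{-1/2}\psi(T)$.

*Step 3: averaging over the uniform variables.* Fix the path, the phase and all the intervals. This fixes the $v_i$, the $\nu_i$ and the dates of freezing, and it leaves the $H_i$ independent. For any function $G$,
$$
\mathbb E[L_iG(H_i)]=\mathbb E\big[L_{i-1}e^{v_iH_{i-1}}\big]\,\frac{\int G\,d\nu_i}{\int e^{v_iz}\,\nu_i(dz)}=\int G\,d\nu_i,\tag{20}
$$
by induction and the first part of (8). In particular $\mathbb Eg_i=0$, so each factor $\Lambda_{k,n}$ has average one. The factors of different windows are independent.

Consider a date $n$ in window $k$, and put $t=n/T$. Suppose that
$$
t\ge c_2/\Gamma,\qquad t\notin\textstyle\bigcup_i\mathcal J_i,\qquad\text{and the window is never frozen}.\tag{21}
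$$
The number $i$ of completed intervals satisfies $1/\Gamma+(i+1)l\ge t$. Hence $t_i\ge t-3/\Gamma$ and $\sqrt{t_i}\ge\sqrt t-2\Gamma^{-1/2}$. Also, for large $T_*$,
$$
\sum_{j\le n}m_j\le\kappa\psi(n)\le\psi(T)\big(\kappa\sqrt t+\Gamma^{-1/2}\big).
$$
Take $\epsilon$ so small that the $O(\epsilon)$ term in the first consequence of Step 2 is at most $\Gamma^{-1/2}$. On the event $H_i\ge\beta K\sqrt{t_i}-\delta$, we then have
$$
\frac{4A_n^\Xi}{\psi(T)}\le c_1\Gamma^{-1/2}-(\beta K-\kappa)\sqrt t\le0 .
$$
By (20) and the second part of (8), the average of $\Lambda_n^\Xi\mathbf 1\{A_n^\Xi\le0\}$ over the uniform variables is at least $(1-\eta)p$ whenever (21) holds. If $n\le T_0$, this average equals one, since $T_0\le n_0$.

*Step 4: condition (21) usually holds.* Strassen's (1964) theorem states that, $\mathsf P$-almost surely, the uniform distance from $x_T$ to the set
$$
\mathcal K=\Big\{f\text{ absolutely continuous}:\ f(0)=0,\ \int_0^1(f')^2\le1\Big\}
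$$
tends to zero as $T\to\infty$. Let $w=lJ^{-J}/2$, the smallest possible value of $w_i$. Let $\Omega_0$ be the event that this distance is less than $\epsilon w/20$ for all $T\ge T_*$. For large $T_*$, $\mathsf P(\Omega_0)\ge1-\eta$.

Fix a path in $\Omega_0$ and a date $n$. The probability over $\varphi$ that $n>T_0$ and $t<c_2/\Gamma$ is at most $\log c_2/\log\Gamma\le\eta$.

Now fix $\varphi$ with $n>T_0$, and choose $f\in\mathcal K$ within $\epsilon w/20$ of $x_T$. Let $\zeta_i,\varepsilon_i$ be the quantities in Lemma 4 for $f$ and $\mathcal J_i$. They are independent across cells, and $\sum_il\,\mathbb E\zeta_i^2\le1$. Each of the following three events has probability at least $1-\eta$.

(a) $\sum_il\zeta_i^2\le1/\eta$, by Markov's inequality. This implies $|\zeta_i|\le\bar v-1$ for all $i$, and $\min_{i\le i_0}\zeta_i^2\le\Gamma/\eta$.

(b) $\sum_il\min\{\zeta_i^2,\Gamma/\eta\}\le\beta^{-1/2}$, for large $M$. Indeed, the sum has mean at most one and variance at most $l\Gamma/\eta$.

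(c) $\max_i\varepsilon_i\le\epsilon/40$ and $t\notin\bigcup_i\mathcal J_i$, for large $J$. Indeed, $\sum_i\mathbb E\varepsilon_i^2\le4/(lJ)$, and $t$ is covered with probability at most $1/J$.

Suppose that all three occur. On $\mathcal J_i$, the path $x_T$ is within $\epsilon w_i/10$ of a line of slope $\zeta_i$. Therefore $|v_i-\zeta_i|\le3\epsilon/10$, and the expression in (18) is at most $\epsilon/2$. By (a), $|v_i|\le\bar v$.

It remains to exclude (9). We have $u_j\le|\zeta_j|+2\delta$, and $t_j=0$ for $j\le i_0$. If $u_1\ge\dots\ge u_i$, then (a) gives
$$
u_j\le\min\{|\zeta_j|,\sqrt{\Gamma/\eta}\}+2\delta\qquad(i_0<j\le i).
$$
By (b) and Minkowski's inequality, for small $\delta$,
$$
\sum_{j\le i}u_j^2(t_j-t_{j-1})\le(\beta^{-1/4}+2\delta)^2\le1/\beta .
$$
The window is therefore never frozen.

We have shown that, with probability at least $1-4\eta$ over the phase and intervals, either $n\le T_0$ or (21) holds. Step 3 now gives (10), since $(1-4\eta)(1-\eta)\ge1-5\eta$. ∎

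**Proof of Proposition 2.** (i) Put $\lambda_n=b'([X]_{n-1})/4$, and stop when $F_n=\prod_{m\le n}(1+\lambda_mX_m)$ reaches $1/\pi$. The $\lambda_n$ are predictable and nonincreasing. If $A_n\le0$ for all $n$, summation by parts gives $\sum_{m\le n}\lambda_m\mu_m\le0$. Then $F_n$ is bounded by the supermartingale $F_n\exp(-\sum_{m\le n}\lambda_m\mu_m)$, and Ville's inequality gives the error bound.

For power, note that
$$
\mathcal I_n:=\sum_{m\le n}\lambda_m^2X_m^2\ge\frac1{16}\int_0^{[X]_n}b'(t)^2\,dt\to\infty .
$$
By (11), which uses only regularity, and by concavity, eventually $A_n\ge b([X]_n)/2$ and $V_n\le2[X]_n$. Since $tb'(t)$ is nondecreasing and $[X]_m/[X]_{m-1}\to1$,
$$
b([X]_m)-b([X]_{m-1})\ge\{4-o(1)\}\lambda_mX_m^2 .
$$
Two summations by parts now give
$$
\sum_{m\le n}\lambda_m\mu_m\ge\{2-o(1)\}\mathcal I_n,\qquad\sum_{m\le n}\lambda_m^2s_m^2\le2\mathcal I_n+O(1).
$$
By the second bound and the martingale strong law, $\sum_{m\le n}\lambda_mZ_m=o(\mathcal I_n)$. Inequality (12) then gives $\log F_n\ge\{1-o(1)\}\mathcal I_n\to\infty$.

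(ii) Let $X_n=\xi_n/2$, where the signs are independent, with mean $4b'(n)$ for $n>n_0$ and mean zero otherwise. For large $n_0$ this DGP is regular. Since $b(t)\to\infty$, eventually $A_n\ge b(n)\ge b(V_n)$.

Fair signs satisfy $\mathcal H_Q$. The density of this DGP with respect to fair signs has second moment $\prod_{n>n_0}\{1+16b'(n)^2\}$, which tends to one as $n_0\to\infty$. The total variation distance therefore tends to zero, and the infimum power is at most $\pi$. ∎
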